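# Global Convergence of Policy Gradient with Input-Output Feedback for All Convex Closed-Loop Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for policy gradient methods in control have been obtained one criterion at a time, mostly for problems that Riccati equations or matrix inequalities already solve. We show that feedback from a finite window of past inputs and outputs yields one guarantee for all convex Lipschitz criteria of the closed-loop response, under every quadratically invariant pattern of delays and sparsity. This covers $\ell_1$, multi-objective and distributed $\mathcal H_\infty$ output-feedback design. After a small model-free regularization, the cost is gradient dominated up to a term that is exponentially small in the window length, with constants independent of the state dimension. Consequently, the subgradient method and its two-point zero-order version reach global near-optimality from any stabilizing gain in polynomially many steps. Conversely, whenever the pattern is not quadratically invariant, some convex criterion has a spurious local minimum at every large window length.

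## 1. Introduction

The policy gradient (PG) method tunes a feedback gain by local search on its measured performance. Fazel et al. (2018) proved that it solves the linear quadratic regulator globally. It is natural to ask how far this extends. Model-based design suggests a benchmark: the Youla parameterization turns any convex criterion of the closed-loop response into a convex program (Youla et al., 1976; Boyd and Barratt, 1991). This remains true under quadratically invariant (QI) information constraints (Rotkowitz and Lall, 2006). That change of variables, however, requires a model.

For partially observed systems, the theory of PG covers a small part of this class. In the linear quadratic Gaussian (LQG) problem, full-order controllers have no spurious local minima (Zheng and Tang, 2026), and a gradient method over transfer functions converges globally (Li et al., 2025). Regularization gives global convergence for output estimation (Umenberger et al., 2022). In $\mathcal H_\infty$ control, stationary points are optimal under state feedback (Guo and Hu, 2022), while the output-feedback results require nondegeneracy (Zheng et al., 2023; Soleymani and Jaillet, 2026). Under QI constraints, global convergence is known for finite-horizon quadratic costs (Furieri and Kamgarpour, 2019; Furieri et al., 2019). These results do not cover $\ell_1$ or general multi-objective design.

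Zhao, Fu and You (2022) studied PG with *input-output feedback* (IOF), a static gain acting on the last $p$ inputs and outputs. For noise-free quadratic costs, they observed that the gain has flat directions, and they asked whether convergence survives noise. For LQG, Sadamoto and Tanaka (2026) proved convergence to approximate stationary points and left gradient dominance open. Fallah et al. (2025) obtained gradient dominance, up to truncation, on a model-dependent subspace of gains.

In this paper, we show that regularized PG over IOF gains reaches the full benchmark. Our starting point is that the flat directions of the noise-free problem are exactly the Youla directions once disturbances are present. The difficulty is that the direction leading to the optimum does not fit into the window. We overcome this by proving that approximate stationarity itself forces the gain to decay exponentially in the lag. This gives gradient dominance (Theorem 8) and global convergence with polynomial complexity (Theorem 9). We also prove that QI is necessary (Theorem 11). To our knowledge, these are the first such guarantees for infinite-horizon $\ell_1$, general multi-objective and distributed $\mathcal H_\infty$ output feedback.

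Section 2 states the problem, and Section 3 describes the flat directions. Section 4 analyzes the PG method and its sample-based version. Section 5 examines the roles of the regularizer and of QI. Section 6 concludes.

## 2. Problem formulation

We study the system
$$x_{t+1}=Ax_t+B(u_t-w_t),\qquad y_t=Cx_t+v_t, \tag{1}$$
with input $u_t\in\mathbb R^m$, output $y_t\in\mathbb R^d$ and disturbances $w_t,v_t$. Write $\zeta_t=(u_t,y_t)$. An IOF policy with window $p$ is
$$u_t=-\sum_{k=1}^pK[k]\,\zeta_{t-k}+e_t, \tag{2}$$
where $e_t$ is a probing signal used only in training.

We represent causal systems by real power series $Z=\sum_{k\ge0}Z[k]\lambda^k$ in the delay $\lambda$. The parts of degree at most $p$ and above $p$ are $Z_{\le p}$ and $Z_{>p}$. With $|\cdot|$ the Frobenius norm, define
$$\|Z\|_1=\sum_k|Z[k]|,\qquad \|Z\|=\sum_k(1+k)\,|Z[k]|.$$
Both norms are submultiplicative. A gain $K$ is identified with the polynomial $\sum_{k=1}^pK[k]\lambda^k$, and $|K|\le\|K\|\le(p+1)^{3/2}|K|$.

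Let
$$G=\lambda C(I-\lambda A)^{-1}B,\qquad H=\begin{bmatrix}I\\G\end{bmatrix},\qquad \mathbf K=[I\ \ 0]+K.$$
From rest, (1) and (2) read $\zeta=H(u-w)+(w,v)$ and $\mathbf K\zeta=e$. Hence $\zeta=V_Ke+T_K(w,v)$, where
$$V_K=H(\mathbf KH)^{-1},\qquad T_K=I-V_K\mathbf K. \tag{3}$$
These formulas make sense for every series $K$ with $K[0]=0$.

Input $i$ receives output $j$ with delay $\theta_{ij}\in\{1,2,\dots,\infty\}$. Let $\mathcal Y$ be the space of $m\times d$ series with $Y[k]_{ij}=0$ for $k<\theta_{ij}$.

**Assumption 1.** The pattern is QI, i.e., $YGY\in\mathcal Y$ for all $Y\in\mathcal Y$.

The centralized pattern $\theta_{ij}=1$ is QI for every plant.

We let input $i$ use input $j$ at lag $k\ge1$ if $k+\theta_{jl}\ge\theta_{il}$ for all $l$. As in partially nested teams (Ho and Chu, 1972), this adds no information, because $i$ already has all the data behind that input. The corresponding space of series is the algebra
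$$\mathcal Z=\{Z: Z[0]=0,\ Z\mathcal Y\subseteq\mathcal Y\}.$$
Set $\mathcal U=\{[Z\ \ Y]:Z\in\mathcal Z,\ Y\in\mathcal Y\}$, and let $\mathcal U_p$ consist of its elements of degree at most $p$. Thus $\mathcal U_p$ is a space of gains with prescribed zero entries. Let $\mathcal S_p\subseteq\mathcal U_p$ be the open set of gains for which the closed loop with state $(x_t,\zeta_{t-1},\dots,\zeta_{t-p})$ is Schur stable.

**Assumption 2.** A gain $K^0\in\mathcal S_{p_0}$ is given.

We take $p\ge p_0$, pad $K^0$ with zeros, and denote its responses by $V^0,T^0$. If $A$ is stable, $K^0=0$ will do.

**Assumption 3.** The criterion $f\ge0$ is convex and $L$-Lipschitz with respect to $\|\cdot\|_1$ on the space of summable series.

Examples are the $\mathcal H_2$, $\mathcal H_\infty$, $\ell_1$ and Hankel norms of $W_0+W_1TW_2$ with stable weights $W_i$, and the violation of a step-response envelope. Finite sums and maxima of these are also allowed.

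We compete with all linear controllers $u=-Ry$, of any order, that respect the pattern and have a closed-loop response of finite norm. These responses form the set
$$\mathcal T=\{T_{[0\ R]}:R\in\mathcal Y,\ \|T_{[0\ R]}\|<\infty\}.$$
Every rational stabilizing controller in $\mathcal Y$ is included. So is every $K=[Z\ \ Y]\in\mathcal S_p$, through $R=(I+Z)^{-1}Y$.

Fix $\tau\in(0,1]$ and set
$$F(T)=f(T)+\tau\|T\|,\qquad F^*=\inf_{\mathcal T}F.$$
Then $F^*\downarrow\inf_{\mathcal T}f$ as $\tau\downarrow0$. We apply PG to
$$\underset{K\in\mathcal S_p}{\text{minimize}}\quad J(K)=F(T_K)+\tau\|V_K\|+\tau\|\Gamma_K\|,\qquad \Gamma_K=\mathbf KV^0. \tag{4}$$
The second term measures the response to probing. We call the third term the *anchor*. Since $\Gamma_K=I+(K-K^0)V^0$, it compares the actions of $K$ and $K^0$ on recorded trajectories of $K^0$. Problem (4) is in general nonconvex and nonsmooth.

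All bounds are stated in terms of a number $b$ such that
$$b\ge\max\{2,\ m+d,\ L,\ 1/\tau,\ J(K^0)+1\},$$
$$\|V^0(r\lambda)\|\le b\quad\text{and}\quad\|\mathbf K^0(r\lambda)\|\le b\qquad\text{for } r=1+1/b. \tag{5}$$
Every sufficiently large $b$ qualifies. The conditions involve neither $p$ nor the state dimension. The letter $c$ denotes a positive quantity bounded by a universal polynomial in $b$, and it may change from line to line. Numbered constants $c_i$ are of the same kind but fixed. On the sublevel set
$$\mathcal L_p=\{K\in\mathcal S_p:J(K)\le b\},$$
the norms of $V_K,T_K,\Gamma_K$ are at most $b^2$. We drop the subscript $K$ when it is clear.

## 3. Flat directions of IOF policies

We first collect the closed-loop identities. The map $T$ is the parallel projection of the feedback loop (Doyle et al., 1993).

**Lemma 4.** For series $K,K',X$ without constant term,
$$\mathbf KV=I,\quad \mathbf KT=0,\quad TH=0,\quad TV_{K'}=0,\quad TT_{K'}=T, \tag{6}$$
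$$\Gamma^{-1}=\mathbf K^0V,\qquad V=V^0\Gamma^{-1},\qquad \mathbf K=\Gamma\,\mathbf K^0(I-T), \tag{7}$$
$$[V_{K+X}\ \ T_{K+X}]=(I+VX)^{-1}[V\ \ T]. \tag{8}$$
Moreover, $K\in\mathcal U_p$ is stabilizing if and only if $\|V_K\|<\infty$.

*Proof.* The first three identities in (6) follow from (3), and the last two follow from $TH=0$. For (7), use $\Gamma=(\mathbf KH)(\mathbf K^0H)^{-1}$ and $I-T=V\mathbf K$. Since $(\mathbf K+X)H=(I+XV)\mathbf KH$, we have
$$V_{K+X}=V(I+XV)^{-1}=(I+VX)^{-1}V.$$
Substitution into (3) gives the rest of (8).

Stability implies $\|V\|<\infty$. Conversely, if $\|V\|<\infty$, then neither $\Gamma$ nor $\Gamma^{-1}$ has a pole in $|\lambda|\le1$. The closed-loop matrix $A_K$ satisfies
$$\det(I-\lambda A_K)=\det(I-\lambda A)\det(\mathbf KH)=\det(I-\lambda A_{K^0})\det\Gamma.$$
This has no zero in $|\lambda|\le1$. ∎

Define the space of flat directions
$$\mathcal F=\{X\in\mathcal U:XH=0\}.$$
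Its elements vanish on all noise-free trajectories that start from rest. The next result is the Youla parameterization in IOF coordinates.

**Theorem 5.** Let $K\in\mathcal S_p$. For $X\in\mathcal F$,
$$V_{K+X}=V,\qquad\Gamma_{K+X}=\Gamma,\qquad T_{K+X}=T-VX.$$
Under Assumption 1, for every $T'\in\mathcal T$, the series $X=-\mathbf KT'$ belongs to $\mathcal F$ and satisfies $T-VX=T'$.

*Proof.* The first statement follows from (3). For $X=-\mathbf KT'$, (6) gives $XH=0$ and $-VX=(I-T)T'=T'-T$. It remains to show that $X\in\mathcal U$.

Polarizing Assumption 1 gives $YGY'+Y'GY\in\mathcal Y$ for $Y,Y'\in\mathcal Y$. If $Y$ and $Y'$ each have one nonzero entry, the two summands either occupy different entries or are equal. Hence $YGY'\in\mathcal Y$. By bilinearity this holds for all $Y,Y'\in\mathcal Y$, so $\mathcal YG\subseteq\mathcal Z$.

Write $T'=T_{[0\ R]}$. Both $KH$ and $RG$ lie in $\mathcal Z$, so $(I+KH)(I+RG)^{-1}=I+Z$ for some $Z\in\mathcal Z$. Therefore
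$$\mathbf KT'=\mathbf K-(I+Z)[I\ \ R]=K-[Z\ \ \ R+ZR]\in\mathcal U.\qquad∎$$

Thus every gain is joined to every achievable closed loop by a line along which $T$ is affine. The last two terms of (4) are constant along this line, which is why they cause no bias. The direction generally has a nonzero input block, so feedback from past inputs is essential to the argument.

*Remark.* Zhao et al. (2022) define the flat directions by $\Delta S^\dagger=0$, where $S$ reconstructs the state from the window. That condition does not ensure flatness. For $A=0$, $B=C=1$ and $p=1$, one has $S=[1\ \ 0]$. The gain $\Delta=[0\ \ 2]$ satisfies their condition but produces the unstable recursion $u_t=-2u_{t-2}$. We use their idea with the definition above and do not rely on their results.

## 4. Policy gradient method for IOF control

We first prove gradient dominance, and then derive convergence for exact and sampled gradients.

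### 4.1 Gradient dominance

Linearizing (8) gives the convex model
$$J_K(X)=F(T-VXT)+\tau\|V-VXV\|+\tau\|\Gamma+XV^0\|,$$
defined whenever $\|X\|<\infty$. It satisfies $J_K(0)=J(K)$.

**Lemma 6.** Let $K\in\mathcal S_p$ satisfy $\|V\|,\|T\|\le2b^2$. Then $J_K$ is $c$-Lipschitz with respect to $\|\cdot\|$. If $X\in\mathcal U_p$ and $\|X\|\le1/(4b^2)$, then $K+X\in\mathcal S_p$, the norms of $V$ and $T$ at most double, and
$$|J(K+X)-J_K(X)|\le c\|X\|^2. \tag{9}$$
The set $\mathcal L_p$ is compact, and $\|\mathbf K\|\le c$ on it.

*Proof.* The Lipschitz bound follows from submultiplicativity. Since $\|VX\|\le1/2$, the Neumann series in (8) converges. This proves stability, the doubling bound and (9). The bound on $\mathbf K$ follows from (7). Any limit of points of $\mathcal L_p$ is stabilizing by the perturbation bound, and $J$ is continuous there. Hence $\mathcal L_p$ is closed and bounded. ∎

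Let $\partial J(K)$ be the subdifferential at $0$ of $J_K$ restricted to $\mathcal U_p$. This is the Clarke subdifferential of the convex composite function $J$. It equals $\{\nabla J(K)\}$ wherever $J$ is differentiable. Set $\chi(K)=\operatorname{dist}(0,\partial J(K))$. By convexity,
$$J_K(X)\ge J(K)-\chi(K)|X|\qquad\text{for all }X\in\mathcal U_p. \tag{10}$$
By (9), a local minimizer of $J+\psi$ with $\psi$ smooth satisfies $-\nabla\psi\in\partial J$.

We would like to insert the direction of Theorem 5 into (10), but its degree generally exceeds $p$. The next lemma makes its truncation harmless. The proof tests stationarity against a dilation of the gain, in the spirit of Pohozaev identities in the calculus of variations. Dilation preserves both the window and the information pattern.

**Lemma 7.** There is a constant $c_1$ such that every $K\in\mathcal L_p$ with $\chi(K)\le1/c_1$ satisfies
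$$\|\mathbf K(r\lambda)\|\le c_1,\qquad\|T_K(r\lambda)\|\le c_1,\qquad r=1+1/c_1.$$

*Proof.* Let $r_V>1$ be the radius of convergence of $V$. Consider $r=1+h<r_V$ with $0\le h\le1/(2b^2)$, and define
$$DZ=Z(r\lambda)-Z(\lambda)=\sum_k(r^k-1)Z[k]\lambda^k.$$
This operation satisfies
$$D(YZ)=(DY)Z+Y(DZ)+(DY)(DZ). \tag{11}$$
Convexity of $r^k$ gives $r^k-1\le bh(1+1/b)^k$. Hence (5) implies
$$\|D\mathbf K^0\|+\|DV^0\|+\|DT^0\|\le ch.$$
Put
$$s=s(r)=\|DV\|+\|DT\|+\|D\Gamma\|,$$
and assume for now that $s\le1$. Our test direction is $X=DK\in\mathcal U_p$. By (7) and (11),
$$\|X\|\le c(s+h). \tag{12}$$

*Step 1: dilating the gain approximately dilates the closed loop.* Let $M$ be either $V$ or $T$. The product $\mathbf KM$ is constant, so (11) gives
$$\mathbf K\,DM=-XM-X\,DM.$$
The product $T^0M$ equals $0$ or $T^0$, so (11) also gives $\|T^0DM\|\le ch$. Since $I=V\mathbf K+TT^0$,
$$DM=-VXM-VX\,DM+TT^0DM. \tag{13}$$
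Similarly, $D\Gamma=XV^0+(\mathbf K+X)DV^0$. Together with (12), these identities yield
$$\|VXV+DV\|+\|VXT+DT\|+\|XV^0-D\Gamma\|\le c(h+s^2). \tag{14}$$

*Step 2: a quadratic inequality for $s$.* Each coefficient of $DZ$ is a nonnegative multiple of the corresponding coefficient of $Z$. For $Z\in\{V,T,\Gamma\}$, dominated convergence therefore gives
$$\lim_{t\downarrow0}\frac{\|Z\|-\|Z-tDZ\|}{t}=\|DZ\|.$$
Apply (10) to $-tX$, use (12) and (14), divide by $t$, and let $t\downarrow0$. We obtain
$$\tau s\le L\|DT\|_1+c(h+s^2)+c\,\chi(K)(s+h). \tag{15}$$
In $L\|DT\|_1$, the terms with $k\ge2b^2\ge2L/\tau$ sum to at most $\frac\tau2\|DT\|$. For the other terms $kh\le1$, so $r^k-1\le2kh$, and they sum to at most $2Lh\|T\|$. Suppose that $c\,\chi(K)\le\tau/4$ for the constant in (15). Then, for some $c_0\ge b$,
$$s\le c_0(h+s^2)\qquad\text{whenever }s\le1. \tag{16}$$

*Step 3: continuation in $r$.* Let $h_0=1/(8c_0^2)$. For $h\le h_0$, (16) excludes the value $s=1/(2c_0)$. The function $s$ is continuous and $s(1)=0$. Hence $s<1/(2c_0)$ on $[1,1+h_0]\cap[1,r_V)$.

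If $r_V\le1+h_0$, the rational function $V$ has a pole on $|\lambda|=r_V$. Then $s(r)\to\infty$ as $r\uparrow r_V$, a contradiction. Thus $r_V>1+h_0$ and $s(1+h_0)\le1$. The conclusion follows from (12) and the identity $\|Z(r\lambda)\|=\|Z\|+\|DZ\|$. ∎

We can now prove the main result.

**Theorem 8 (gradient dominance).** Under Assumptions 1–3, there is a constant $c_2$, polynomial in $b$, such that for every $p\ge p_0$ and every $K\in\mathcal L_p$,
$$F(T_K)-F^*\le c_2\left(\operatorname{dist}(0,\partial J(K))+e^{-p/c_2}\right). \tag{17}$$

*Proof.* Fix $T'\in\mathcal T$ and set $X=-\mathbf KT'$. Since $XH=0$, we have $XV=XV^0=0$ and $XT=X$. Theorem 5 then gives
$$J(K)-J_K(X)=F(T)-F(T').$$
The truncation $X_{\le p}$ lies in $\mathcal U_p$. By (10) and the Lipschitz bound on $J_K$,
$$F(T)-F(T')\le\chi(K)\|\mathbf KT'\|+c\,\|(\mathbf KT')_{>p}\|. \tag{18}$$

We first construct a minimizing sequence for $F$ with uniform exponential decay. For $j\ge p_0$, let $K^{(j)}$ minimize $J$ over $\mathcal S_j$, and let $T^{(j)}$ be its closed loop. A minimizer exists by Lemma 6. It has $\chi=0$, so Lemma 7 applies to it. For fixed $T'\in\mathcal T$,
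$$\|(\mathbf K^{(j)}T')_{>j}\|\le\|\mathbf K^{(j)}_{>j/2}\|\,\|T'\|+\|\mathbf K^{(j)}\|\,\|T'_{>j/2}\|\longrightarrow0.$$
By (18), $\limsup_jF(T^{(j)})\le F(T')$. Since $T'$ is arbitrary, $F(T^{(j)})\to F^*$.

Now let $K\in\mathcal L_p$. If $\chi(K)>1/c_1$, then $F(T)-F^*\le b\le bc_1\chi(K)$. Otherwise, Lemma 7 applies to both $K$ and $K^{(j)}$, and gives
$$\|\mathbf KT^{(j)}\|\le c_1^2,\qquad\|(\mathbf KT^{(j)})_{>p}\|\le c_1^2(1+1/c_1)^{-p}.$$
Insert $T'=T^{(j)}$ in (18) and let $j\to\infty$. ∎

The benchmark $F^*$ ranges over controllers of all orders. The theorem requires no minimality or nondegeneracy of the controller, and its constant does not involve an optimal solution.

### 4.2 Global convergence and sample-based implementation

Let $q=\dim\mathcal U_p$.

> **Algorithm 1.** Given $K^0$, a stepsize $\eta$, a smoothing radius $\nu$ and an integer $N$, repeat the following for $i=0,\dots,N-1$.
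>
> 1. In the *exact version*, take any $g^i\in\partial J(K^i)$. In the *sample-based version*, draw $U^i$ uniformly from the unit sphere of $\mathcal U_p$ and set
> $$g^i=\frac q{2\nu}\big(\widehat J(K^i+\nu U^i)-\widehat J(K^i-\nu U^i)\big)U^i,$$
> where $|\widehat J-J|\le\nu^2$.
> 2. Update $K^{i+1}=K^i-\eta g^i$.

**Theorem 9.** Let Assumptions 1–3 hold, and let $p\ge p_0$ and $\epsilon,\delta\in(0,1)$. There are parameters with
$$1/\eta,\ 1/\nu,\ N\le\operatorname{poly}\big(b,p,1/\epsilon,\log(1/\delta)\big)$$
for which, with probability at least $1-\delta$, all gains used by Algorithm 1 are stabilizing and
$$\min_{i<N}F(T_{K^i})-F^*\le\epsilon+c_2e^{-p/c_2}.$$
For the exact version, the conclusion holds surely.

*Proof.* We adapt the Moreau envelope argument of Davis and Drusvyatskiy (2019) so that it also ensures stability.

Let $\varrho=1/(8b^2(p+1)^{3/2})$. By Lemma 6, every Euclidean ball of radius $\varrho$ centered in $\mathcal L_p$ lies in $\mathcal S_p$. That lemma and (8) also provide $\ell\le\operatorname{poly}(b,p)$ with the following properties on each such ball. The functions $J$ and $K\mapsto F(T_K)$ are $\ell$-Lipschitz, all subgradients have norm at most $\ell$, and
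$$J(K')\ge J(K)+\langle g,K'-K\rangle-\ell|K'-K|^2,\qquad g\in\partial J(K). \tag{19}$$

Set $\beta=\max\{2\ell,4b/\varrho^2\}$ and
$$\varphi(K)=\min_{K'\in\mathcal S_p}\big\{J(K')+\beta|K'-K|^2\big\}.$$
Let $\widehat K$ be a measurably chosen minimizer. It exists because all sublevel sets of $J$ are compact.

Suppose that $\varphi(K)\le b$. Then $\widehat K\in\mathcal L_p$ and $|K-\widehat K|\le\varrho/2$. For $\nu\le\varrho/2$, the gain $K$ and its perturbations are therefore stabilizing. Either version of the algorithm produces a direction with $|g|\le\bar g:=q(\ell+1)$.

With exact evaluations, the sampled direction has mean $\mathbb E\nabla J(K+\nu W)$, where $W$ is uniform in the unit ball (Flaxman et al., 2005). Evaluation errors change this mean by at most $q\nu$. Averaging (19) between $K+\nu W$ and $\widehat K+\nu W$ gives
$$\begin{aligned}\langle\mathbb Eg,\widehat K-K\rangle&\le J(\widehat K)-J(K)+\ell|\widehat K-K|^2+(2\ell+q)\nu\\&\le-\tfrac\beta2|\widehat K-K|^2+(2\ell+q)\nu.\end{aligned}$$
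The same bound holds for an exact subgradient. In addition,
$$\varphi(K-\eta g)\le\varphi(K)+2\beta\eta\langle g,\widehat K-K\rangle+\beta\eta^2\bar g^2.$$

We sum these inequalities and use $\varphi(K^0)\le b-1$. For $j\le N$, up to and including the first exit from $\{\varphi\le b\}$,
$$\varphi(K^j)+\beta^2\eta\sum_{i<j}|\widehat K^i-K^i|^2\le b-1+\beta N\eta\big(\eta\bar g^2+2(2\ell+q)\nu\big)+S_j. \tag{20}$$
Here $S_j$ is a martingale stopped at the exit time, with increments bounded by $2\beta\eta\bar g$. It vanishes in the exact version. The maximal Azuma inequality gives
$$\mathbb P\Big(\max_{j\le N}S_j\ge\tfrac12\Big)\le\exp\Big(-\frac1{32N\beta^2\eta^2\bar g^2}\Big).$$

Put $a=\epsilon/(2c_2\beta+\ell)$ and $N=\lceil b/(\beta^2a^2\eta)\rceil$. For $\eta\le1$, the product $N\eta$ is polynomially bounded. We can thus choose inverse polynomial $\eta$ and $\nu$ so that this probability is at most $\delta$ and the term containing $N\eta$ in (20) is at most $1/2$.

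Outside the exceptional event, the right side of (20) is at most $b$. Hence no exit occurs, and $|\widehat K^i-K^i|\le a$ for some $i<N$. Since $2\beta(K^i-\widehat K^i)\in\partial J(\widehat K^i)$, Theorem 8 gives
$$F(T_{K^i})-F^*\le\ell a+2c_2\beta a+c_2e^{-p/c_2}=\epsilon+c_2e^{-p/c_2}.\qquad∎$$

The guarantee transfers to the original criterion. Given $\Lambda\ge1$, choose $\tau=\epsilon/\Lambda$ and $p=\max\{p_0,\lceil c_2\log(c_2/\epsilon)\rceil\}$. Then
$$\min_{i<N}f(T_{K^i})\le f(T')+3\epsilon\qquad\text{for all }T'\in\mathcal T\text{ with }\|T'\|\le\Lambda.$$
The window and the number of steps are polynomial in $\Lambda$, $1/\epsilon$, $\log(1/\delta)$ and the initial data.

The estimate $\widehat J$ needs no model. The response $V_K$ is measured by $m$ noise-free experiments with an impulse in $e$. Then $T_K=I-V_K\mathbf K$, and $\Gamma_K$ is computed from a single recording of $V^0$.

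Finite experiments suffice. On the balls used in the proof, $\|\Gamma^{-1}\|\le c$, and (11) gives $\|D\Gamma\|\le cph$ for $h\le1/(b+p)$. A Neumann series therefore bounds $\|\Gamma(r\lambda)^{-1}\|$ by $c$ for $r=1+1/(cp)$. By (7) and (3), the tails of $V,T,\Gamma$ beyond time $t$ have norm at most $ce^{-t/(cp)}$. Experiments of length $cp\log(c/\nu)$ thus give accuracy $\nu^2$.

## 5. The roles of the anchor and of quadratic invariance

### 5.1 Removing the anchor

The anchor supplies the polynomial constants and the exponential rate in (17). Near-optimality of stationary points does not depend on it. To show this, consider the pure closed-loop cost
$$J^\circ(K)=F(T_K)+\tau\|V_K\|.$$
The bound $\|\mathbf K\|\le c$ is no longer available, so we control only the last coefficients of the gain.

**Theorem 10.** Let Assumptions 1–3 hold, and let $T'\in\mathcal T$ be rational. There is a constant $\gamma$, independent of $p$, such that every stationary point $K\in\mathcal S_p$ of $J^\circ$ with $J^\circ(K)\le b$ satisfies
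$$F(T_K)\le F(T')+\gamma/p.$$
In particular, the largest gap $F(T_K)-F^*$ among these points tends to zero as $p\to\infty$.

*Proof.* Below, $\gamma$ denotes constants that are independent of $p$ and $K$.

Repeat Steps 1 and 2 of Lemma 7 with the derivation $D=\lambda\,d/d\lambda$ and without $\Gamma$. The last term of (11) is now absent. Thus (13) becomes $DM=-VXM+TT^0DM$, with $\|T^0DM\|\le\gamma$. Stationarity yields
$$\tau(\|DV\|+\|DT\|)\le L\|DT\|_1+\gamma\le L\|T\|+\gamma.$$
Hence $V$ and $T$ have $C^2$ norm at most $\gamma$ on the unit circle.

By (7), $\mathbf K=P/a$, where
$$a=\det(\mathbf K^0V),\qquad P=\operatorname{adj}(\mathbf K^0V)\,\mathbf K^0(I-T).$$
Both have $C^2$ norm at most $\gamma$. The function $a$ is analytic and has no zeros on the closed unit disc, and $a(0)=1$.

Consider the reversed polynomial $K^\sharp(\lambda)=\lambda^p\mathbf K(1/\lambda)$. Since the coefficients are real, on the unit circle we have
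$$a^4K^\sharp=\lambda^p\,\overline P\,a^4/\overline a.$$
The map $\xi\mapsto\xi^4/\overline\xi$ is smooth away from zero and homogeneous of degree three, so it extends to a $C^2$ function on $\mathbb C$. The $k$th Fourier coefficient of $\overline Pa^4/\overline a$ is therefore at most $\gamma(1+|k|)^{-2}$ in norm. It follows that the $j$th Taylor coefficient of $a^4K^\sharp$ has norm at most
$$\gamma(1+|p-j|)^{-2}\le\gamma(1+j)^2/p^2.$$

Choose $\rho\in(0,1)$ with $|T'[k]|\le\gamma\rho^{2k}$. On the circle $|\lambda|=\rho$, the coefficient bound gives $|a^4K^\sharp|\le\gamma/p^2$. Harnack's inequality, applied to the nonnegative harmonic function $\log(\sup|a|/|a|)$ on the unit disc, gives $1/|a|\le\gamma$ on the same circle. By Cauchy's estimate,
$$|\mathbf K[p-j]|\le\gamma\rho^{-j}/p^2,\qquad0\le j\le p.$$
Consequently,
$$\|(\mathbf KT')_{>p}\|\le\frac\gamma{p^2}\sum_{i\ge1}(1+p+i)\sum_{j\ge0}\rho^{-j}\rho^{2(i+j)}\le\frac\gamma p.$$
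Inequality (18) also holds for $J^\circ$, since its constant uses only the bounds on $V$ and $T$. With $\chi(K)=0$, it proves the first claim. For the second, take $T'$ from the rational minimizing sequence in the proof of Theorem 8. ∎

### 5.2 Necessity of quadratic invariance

Lessard and Lall (2016) showed that QI is necessary for convexity of the set of Youla parameters. We show that it is also necessary for Theorem 8, for each individual plant.

**Theorem 11.** Suppose that Assumption 2 holds and Assumption 1 fails. Then there are a criterion $f$ satisfying Assumption 3, an integer $p_1$ and a number $\tau_1>0$ with the following property. For all $p\ge p_1$ and $0<\tau\le\tau_1$, the cost $J$ has a local minimizer $K$ with
$$J(K)\le2,\qquad F(T_K)-F^*\ge1/4.$$

*Proof.* Choose $Y\in\mathcal Y$ and $k$ with $(YGY)_{\le k}\notin\mathcal Y$. Let $\pi(T)$ consist of the terms of degrees $1,\dots,k$ in the upper right block of $-T$. For the controller $u=-Ry$, this block is $Q=(I+RG)^{-1}R$, and $R=(I-QG)^{-1}Q$. As $R$ ranges over $\mathcal Y$, the values of $\pi$ therefore form the real algebraic set
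$$\mathcal M=\big\{Q: Q[0]=0,\ \deg Q\le k,\ \big((I-QG)^{-1}Q\big)_{\le k}\in\mathcal Y\big\}.$$

We claim that $\mathcal M$ is not closed under midpoints. If it were, it would contain infinitely many points of the line through any two of its points, and hence the whole line. As $0\in\mathcal M$, it would be a linear space. Differentiating its defining relation along $tQ$ at $t=0$ would give $\mathcal M\subseteq\mathcal Y$. But $R=tY$ gives $Q=tY-t^2YGY+O(t^3)$, which contradicts the choice of $Y$.

Let $p_1=\max\{p_0,k\}$. The map $K\mapsto\pi(T_K)$ is polynomial and sends $\mathcal U_{p_1}$ onto $\mathcal M$. The pairs of gains whose images have their midpoint in $\mathcal M$ thus form a proper algebraic set. Since $\mathcal S_{p_1}$ is open and nonempty, there are $K',K''\in\mathcal S_{p_1}$ whose images $Q',Q''$ have their midpoint outside $\mathcal M$.

The line $\mathcal E$ through $Q'$ and $Q''$ meets $\mathcal M$ in finitely many points. Choose a closed ball $\mathcal B$ about $Q''$, of radius less than $|Q'-Q''|/2$, whose boundary avoids these points. By compactness, every point of $\mathcal M\cap\partial\mathcal B$ is at distance at least some $\alpha>0$ from $\mathcal E$. Define
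$$f(T)=\frac{|\pi(T)-Q'|}{|Q''-Q'|}+\frac3\alpha\operatorname{dist}(\pi(T),\mathcal E).$$
This criterion satisfies Assumption 3. It equals $0$ at $T_{K'}$ and $1$ at $T_{K''}$. It is at least $1/2$ when $\pi(T)\in\mathcal B$, and at least $3$ when $\pi(T)\in\mathcal M\cap\partial\mathcal B$.

Choose $\tau_1$ so that $J(K'')\le2$ and $F(T_{K'})\le1/4$ for $\tau\le\tau_1$. These values do not depend on $p$. The set
$$\{K\in\mathcal S_p:J(K)\le2,\ \pi(T_K)\in\mathcal B\}$$
is nonempty, and it is compact by Lemma 6, whose proof does not use QI. A minimizer $K$ of $J$ over this set has $\pi(T_K)\notin\partial\mathcal B$, so it is a local minimizer of $J$. Finally, $F(T_K)\ge1/2$ and $F^*\le1/4$. ∎

## 6. Conclusion

Given a stabilizing IOF gain, the regularized cost satisfies the gradient dominance inequality (17) for every convex Lipschitz criterion if and only if the information pattern is quadratically invariant. In that case, PG with a fixed window reaches global near-optimality in polynomially many steps. The flat directions of the noise-free problem point toward the optimum, and stationarity forces the decay that lets them fit into the window.

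Our polynomial bounds have not been optimized. It remains open whether polynomial complexity holds without the anchor, and how to obtain comparable guarantees from a single noisy trajectory.
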